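# Exact Planning with Oracle-Free Adaptive Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive lookahead speeds up policy iteration by searching deeply in only some states. Its existing guarantee requires an estimate of the optimal value, and it shows no saving unless that estimate is exact. We give two algorithms that need no estimate. The first performs a single deep search per iteration. In every discounted MDP with $S$ states and $A$ actions, it finds an optimal policy within $S(1+\ln A)$ iterations in expectation. The second adapts the depth and width of its lookahead to the number of actions it can discard. For a fixed discount, it finds an optimal policy in $\tilde O(S^\omega A^2)$ expected operations in total, where $\omega$ is the matrix multiplication exponent. For a fixed number of actions, this improves the best known bound from $\tilde O(S^{\omega+1})$ to $\tilde O(S^\omega)$, the cost of evaluating one policy.

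## 1 Introduction

Policy Iteration (PI) alternates between evaluating a policy and improving it greedily. For a fixed discount $\gamma$, it stops after $O(SA)$ iterations, whatever the rewards and transitions (Scherrer 2016, sharpening Ye 2011). Looking $h$ steps ahead reduces the iteration bound (Efroni et al. 2018), at the price of a depth-$h$ search in every state.

Rosenberg et al. (2023) proposed to search deeply only where one step of lookahead leaves the value far from optimal. Their main theorem states that the resulting algorithm, TLPI, essentially keeps the iteration bound of $h$-step PI while searching a fraction $\theta$ of the states. TLPI takes an estimate of the optimal value $V^\star$ as input, and the authors ask whether such knowledge can be avoided. Their theorem also leaves $\theta$ uncontrolled. As we show in Section 3, $\theta=1$ whenever the estimate is inexact.

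The best known bounds for exact planning are due to Graur, Sidford, and Tu (2026). They repeatedly evaluate a random policy, solve the whole MDP approximately, and discard actions. This takes $\tilde O(S)$ rounds and, for fixed $\gamma$, $\tilde O(S^{\omega+1}+S^3A)$ operations in expectation.

| Algorithm | Iterations | Lookahead cost per iteration | Total operations |
|---|---|---|---|
| $h$-PI (Efroni et al.) | $S(A-1)\lceil L/h\rceil$ | $S\,c(h)$ | $S^{\omega+1}A+S^3A^2$ |
| TLPI (Rosenberg et al.) | $S(A-1)\lceil L/h\rceil$ | $S\,c(1)+\theta S\,c(h)$ | $S^{\omega+1}A+S^3A^2$ |
| Graur et al. | $\tilde O(S)$ | approximate solve of the MDP | $S^{\omega+1}+S^3A$ |
| RLPI (Section 4.1) | $S(1+\ln A)$ | $S\,c(1)+c(h^\star)$ | $S^{2.53}A$ (sampled version) |
| SLE (Section 4.2) | $O(SA)$, with no evaluation | $\tilde O(SA)$, amortized | $S^{\omega}A^2$ |

*Table 1: Guarantees for finding an optimal policy. Here $c(h)$ is the cost of one depth-$h$ search, $L=\log(1-\gamma)/\log\gamma$, and $h^\star=O(1+L)$. Operation counts fix $\gamma$ and $h$, share work between searches, and omit logarithms. The last three rows are in expectation. Only TLPI needs an estimate of $V^\star$.*

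We present two algorithms. *Residual-based Lookahead PI* (RLPI) searches only from the state with the largest Bellman residual. We prove that this one search always certifies that some action of the current policy is suboptimal. This removes the oracle and replaces $\theta$ by $1/S$ in every MDP. *Sketch-based Lookahead Elimination* (SLE) also removes the evaluation and the exact one-step sweep from each iteration. It looks ahead on a random sketch of a reshaped reward, and pays for the sketch with the actions it discards.

Both algorithms build on earlier ideas. Discarding actions by value bounds goes back to MacQueen (1967). Reducing exact to approximate optimization in this way, including the projection of the objective used by SLE, is due to Tardos (1986). Graur et al. develop such a reduction for MDPs, and the $\tilde O(S)$ iteration count is theirs. Random action choices giving a logarithmic dependence on $A$ appear in Kalyanakrishnan, Misra, and Gopalan (2016).

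Our contributions are therefore threefold. The first is the single-search certificate, which answers the question of Rosenberg et al. The second is an $\tilde O(S^{2.53}A)$ implementation, which for fixed $\gamma$ improves on Graur et al. for every $A$. The third is an $\tilde O(S^\omega A^2)$ algorithm, which saves a full factor of $S$ when $A$ is also fixed.

## 2 Preliminaries

An MDP has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, real rewards $r(s,a)$, transition rows $P_{s,a}$, and a discount $\gamma\in(0,1)$. Write $n=SA$ and $H=1/(1-\gamma)$, so that $\gamma^L=1/H$. The value of a policy $\pi$ is $V^\pi$, and the Bellman operators are

$$T^\pi[V](s)=r(s,\pi(s))+\gamma P_{s,\pi(s)}V,\qquad T[V](s)=\max_a\,\{r(s,a)+\gamma P_{s,a}V\}.$$

Let $Q^\star(s,a)=r(s,a)+\gamma P_{s,a}V^\star$. The *gap* of a pair is $\Delta(s,a)=V^\star(s)-Q^\star(s,a)\ge0$. A policy is optimal exactly when all its actions have gap zero. A set $E$ of state-action pairs is *safe* if it contains every pair of gap zero. Define the $n\times S$ matrix $N$ by $(NV)(s,a)=V(s)-\gamma P_{s,a}V$, so that $\Delta=NV^\star-r$.

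Operation counts are in exact real arithmetic. Comparisons, square roots, and uniform or Gaussian samples have unit cost. We let $\omega>2$ be any exponent for which $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations, for example $2.372$ (Alman et al. 2025). The notation $\tilde O$ hides powers of $\log(nH)$.

### 2.1 $h$-PI and TLPI

The $h$-step lookahead values of $\pi$ are $Q_h^\pi(s,a)=r(s,a)+\gamma P_{s,a}T^{h-1}[V^\pi]$. In every state, $h$-PI acts greedily with respect to $Q^\pi_h$. We count as iterations the steps that change the policy.

**Definition 2.1.** The *nodes* of a depth-$h$ search are the pairs $(s,j)$ with $0\le j<h$ and $s$ reachable from the root in $j$ steps. The search computes $Q^\pi_{h-j}(s,\cdot)$ at every node by backward induction, as exhaustive tree search and dynamic programming do. We write $c(h)$ for its cost, including one pass over these values.

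**Lemma 2.2** (standard facts). *Let $e^\pi=V^\star-V^\pi$ and $\rho=\|T[V^\pi]-V^\pi\|_\infty$.*

*(a) $e^\pi(s)=\Delta(s,\pi(s))+\gamma P_{s,\pi(s)}e^\pi$.*

*(b) $T^j[V^\pi]$ is nondecreasing in $j$, and $\rho\le\|e^\pi\|_\infty\le H\rho$. For $j\geq1$, $0\le Q^\star-Q_j^\pi\le\gamma^jH\rho$.*

*(c) If $E$ is safe and $W\in\mathbb R^S$, the MDP restricted to $E$ with rewards $r-NW$ has gaps $\Delta$ on $E$.*

Part (c) is potential-based shaping (Ng, Harada, and Russell 1999).

TLPI receives $\tilde V^\star$ with $\|\tilde V^\star-V^\star\|_\infty\le\epsilon$ and a target contraction $\kappa$, which we take to be $\gamma^h$. It uses depth $h$ in the states where

$$|\tilde V^\star(s)-T[V^\pi](s)|>\kappa\|\tilde V^\star-V^\pi\|_\infty-(1+\kappa)\epsilon,\tag{1}$$

and depth one elsewhere. The parameter $\theta$ is the largest fraction of states that satisfy (1) at any point of the run.

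### 2.2 Sampled lookahead

For operation counts we use the phased value iteration of Kearns and Singh (1999). Fix the failure probability $p=1/(16n)$.

**Definition 2.3.** Let $E$ contain an action at every state, let $\hat y\in\mathbb R^E$, and let $0<\tau\le R$. The procedure $\mathrm{Look}(E,\hat y,R,\tau)$ has depth and width

$$h=\lceil H\ln(4HR/\tau)\rceil,\qquad w=\lceil512H^4(R/\tau)^2\ln(2nh/p)\rceil .$$

Starting from $U_0=0$, for $j=1,\dots,h$ and $(s,a)\in E$ it computes

$$\hat Q_j(s,a)=\hat y(s,a)+\frac\gamma w\sum_{i=1}^wU_{j-1}(s'_i),\qquad U_j(s)=\max_{a:(s,a)\in E}\hat Q_j(s,a),$$

using fresh samples $s_i'\sim P_{s,a}$. It returns $\hat\Delta(s,a)=U_h(s)-\hat Q_h(s,a)$.

## 3 Motivating Example

The following variation on the chain of Rosenberg et al. shows what depth alone cannot achieve.

**Example 3.1** (Multi-scale chain). Fix $h$ and put $g_i=(\gamma/2)^{(h+1)i}$. There is a sink $s_0$ with reward zero, and there are states $s_1,\dots,s_m$. In $s_i$, action $d$ has reward $-g_i$ and leads to the sink. Action $u$ has reward zero and leads to $s_i$ or $s_{i-1}$ with equal probability. (Adding one to every reward puts the rewards in $[0,1]$ and changes no gap.)

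Start from the policy that always plays $d$, and improve greedily with any state-dependent depths between $1$ and $h$. Then iteration $t$ corrects $s_t$ and nothing else (Appendix A.1). So no depth brings the worst-case iteration count of $h$-PI or TLPI below $S-1$. In particular, the bound $\lceil S(A-1)L/(h-1)\rceil$ displayed by Rosenberg et al. must be rounded once per action, as it is in their proof and in Table 1.

Although only one state matters at a time, TLPI with $\epsilon>0$ searches everywhere once $\kappa g_t<\epsilon$. The same happens in every MDP. When $V^\pi=V^\star$, the right side of (1) is at most $-\epsilon$, so every state satisfies (1) and $\theta=1$.

This leaves the case of an exact oracle. There, one search per iteration suffices at every depth.

**Proposition 3.2.** *Given $V^\star$, repeat the following until $\pi$ is optimal. Search to depth $h$ from a state maximizing $e^\pi$, and give each state in the search the greedy action of its shallowest node. This takes at most $S(A-1)(1+\lfloor L/h\rfloor)$ iterations.*

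## 4 Gap-Based Adaptive Lookahead

Without $V^\star$ we cannot measure contraction state by state. We instead use lookahead to certify that gaps are positive. In Example 3.1 the gaps lie on $m$ different scales, and each evaluation exposes only the next one. RLPI spends one deep search on each scale. SLE also avoids paying for an evaluation at each scale.

### 4.1 Residual-based Lookahead Policy Iteration

Let $h^\star$ be the least positive integer $h$ with $2h\gamma^h<1-\gamma$. It depends only on the discount, and $h^\star\le\lceil4H\ln(2H)\rceil$.

> **Algorithm 1: RLPI**
>
> Start with any policy $\pi$ and candidate sets $\mathcal C(s)=\mathcal A$. Repeat:
>
> 1. Compute $V^\pi$ and $Q_1^\pi$. Let $x$ maximize $T[V^\pi]-V^\pi$, and let $\rho$ be the maximum. If $\rho=0$, return $\pi$.
> 2. Search to depth $h^\star$ from $x$. Find a node $(s,j)$ such that, with $i=h^\star-j$ and $\delta=\gamma^iH\rho$,
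> $$Q_i^\pi(s,\pi(s))<\max_bQ_i^\pi(s,b)-2\delta.\tag{2}$$
> 3. Keep in $\mathcal C(s)$ only the actions $a$ with $Q_i^\pi(s,a)\ge\max_bQ_i^\pi(s,b)-\delta$.
> 4. Replace $\pi(s)$ by a uniformly random element of $\mathcal C(s)$.

**Theorem 4.1.** *In every MDP, RLPI returns an optimal policy. It takes at most $S(A-1)$ iterations on every run, and at most $S(1+\ln A)$ in expectation. The lookahead cost of an iteration is at most $S\,c(1)+c(h^\star)$.*

*Proof sketch.* The search improves on $V^\pi(x)$ by at least $\rho$. This gain telescopes into the losses of $\pi$ at the nodes it visits, so one of those nodes satisfies (2). Every candidate that survives there is strictly better than the current action. Choosing among the survivors at random gives a harmonic number of switches per state. Appendix A.2 has the details.

The worst-case bound holds for any choice in step 4, so it also applies to a deterministic algorithm.

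We can compare with TLPI at small depths too. If searches are limited to a depth $h<h^\star$, step 2 can be assembled from $\lceil h^\star/h\rceil=O(\lceil L/h\rceil)$ layers of such searches, rooted only at states reachable from $x$. Even if all states are reachable, the expected total lookahead cost is $O((\log A)/A)$ times the bound for TLPI with an inexact oracle.

In Example 3.1, the only state with a positive residual is the first uncorrected one. RLPI searches there and nowhere else, however small $g_t$ is.

Since RLPI switches one action at a time, its evaluations can share work. We use the lazy low-rank updates of Sankowski (2004), which van den Brand (2021) applied to simplex pivots.

**Corollary 4.2.** *A version of RLPI with sampled lookahead returns an optimal policy in $\tilde O(S^{2.53}A+S^2AH^7)$ expected operations, including all evaluations.*

### 4.2 Sketch-based Lookahead Elimination

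Evaluating $\pi$ amounts to reshaping the reward into $r-NV^\pi$. This vector is hard to sketch, because one bad action in a frequently visited state can make most of its entries large. SLE instead uses the reshaped reward of least Euclidean norm. That norm is at most the norm of the surviving gaps, so the vector has few large entries unless many actions have large gaps.

**Definition 4.3.** The *circulations* on $E$ form the subspace
$$\mathcal F_E=\{f\in\mathbb R^n: N^\top f=0,\ f=0\text{ outside }E\}.$$
Let $\Pi_E$ be the orthogonal projection onto it. A *draw* is a Gaussian vector $f\sim\mathcal N(0,\Pi_E)$.

The procedure $\mathrm{Sketch}(E,\alpha)$ takes $g$ groups of $\lceil8/\alpha^2\rceil$ independent draws, where $g$ is the least odd integer with $g\ge8\ln((n+1)/p)$. Within each group it averages $\langle f,r\rangle f$ and $\langle f,r\rangle^2$. Let $\hat y$ and $\hat v$ be the respective coordinatewise medians of these averages. The procedure returns $\hat y$ and $R=\sqrt{2\hat v}$.

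This is a median-of-means estimate of $\Pi_Er$ and its norm, in the style of Alon, Matias, and Szegedy (1999). Put $\lambda=1+\lfloor\log_2n\rfloor$.

> **Algorithm 2: SLE**
>
> 1. Set $E=\mathcal S\times\mathcal A$ and $k=1$.
> 2. While $k\le n$:
>    - Compute $(\hat y,R)=\mathrm{Sketch}\big(E,\,1/(40H\sqrt{k\lambda})\big)$. If $R=0$, leave the loop.
>    - Set $\tau=R/(5\sqrt{k\lambda})$ and compute $\hat\Delta=\mathrm{Look}(E,\hat y,R,\tau)$.
>    - Let $D=\{(s,a)\in E:\hat\Delta(s,a)>\tau\}$. If $|D|\ge k$, delete $D$ from $E$ and set $k=1$. Otherwise double $k$.
> 3. Evaluate any policy $\pi$ contained in $E$. If $T[V^\pi]=V^\pi$ in the original MDP, return $\pi$ and $V^\pi$. Otherwise restart.

The counter $k$ guesses how many actions can be discarded. The lookahead has depth $O(H\log(2Hk\lambda))$ and width roughly proportional to $k$. Both grow only when a cheaper attempt discards too little.

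**Theorem 4.4.** *In every MDP, SLE returns an optimal policy and $V^\star$. In expectation it evaluates at most two policies, and it can be implemented with*
$$\tilde O\big(S^\omega A^2H^2+S^2A^2H^5\big)$$
*operations.*

*Proof sketch.* For some power of two $k$, at least $k$ surviving gaps are at least $\|\Pi_Er\|_2/\sqrt{k\lambda}$. A sketch of $\tilde O(kH^2)$ draws detects them, so each discarded action pays for $\tilde O(H^2)$ draws.

It remains to produce draws while $E$ shrinks adaptively. We prepare them in batches. After $j$ deletions, an unused batch can be rotated so that all but $j$ of its vectors are independent draws for the smaller set. Scheduling these rotations on a binary tree turns them into large matrix products. Appendix A.5 has the details.

A related problem, generating random directions under adaptively added constraints, arises in discrepancy minimization. Anand and Chen (2026) also use unrevealed Gaussian vectors for that purpose. Our sampler is proved directly below.

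In Example 3.1 the gaps decay geometrically, so $k=1$ succeeds whenever the estimates are accurate. For fixed $\gamma$, each scale then costs $\tilde O(S^{\omega-1})$ amortized operations, in place of a general $O(S^\omega)$ evaluation.

## 5 Discussion

Adaptive lookahead needs no prior knowledge of the optimal value, and one deep search per iteration is enough in every MDP. For fixed $A$ and $\gamma$, exact planning costs no more, up to logarithms, than the best known method for evaluating one policy. Since evaluation is the case $A=1$ of computing $V^\star$, a smaller exponent would also speed up evaluation.

The results have limits. The operation counts are in real arithmetic, and we make no claim about bit complexity, numerical stability, or empirical performance. Theorem 4.4 uses exact Gaussian samples, whereas Theorem 4.1 and Corollary 4.2 do not.

We have also not optimized the powers of $H$. Corollary 4.2 beats all the running times of Graur et al. when $H\le S^{c}$ for a constant $c<1/7$. Their interior-point variants depend only logarithmically on $H$ and remain better for very long horizons. Whether $\tilde O(S^\omega A)$ operations suffice for fixed $\gamma$ is left open.

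## References

- Alman, J.; Duan, R.; Vassilevska Williams, V.; Xu, Y.; Xu, Z.; and Zhou, R. 2025. More asymmetry yields faster matrix multiplication. *SODA*.
- Alon, N.; Matias, Y.; and Szegedy, M. 1999. The space complexity of approximating the frequency moments. *JCSS* 58.
- Anand, E.; and Chen, P. 2026. The Komlós problem in matrix-multiplication time. arXiv:2610.20995.
- Efroni, Y.; Dalal, G.; Scherrer, B.; and Mannor, S. 2018. Beyond the one-step greedy approach in reinforcement learning. *ICML*.
- Graur, A.; Sidford, A.; and Tu, T.-W. 2026. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110.
- Ibarra, O.; Moran, S.; and Hui, R. 1982. A generalization of the fast LUP matrix decomposition algorithm and applications. *J. Algorithms* 3.
- Kalyanakrishnan, S.; Misra, N.; and Gopalan, A. 2016. Randomised procedures for initialising and switching actions in policy iteration. *AAAI*.
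- Kearns, M.; and Singh, S. 1999. Finite-sample convergence rates for Q-learning and indirect algorithms. *NIPS 11*.
- Le Gall, F.; and Urrutia, F. 2018. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. *SODA*.
- MacQueen, J. 1967. A test for suboptimal actions in Markovian decision problems. *Operations Research* 15.
- Ng, A.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations. *ICML*.
- Rosenberg, A.; Hallak, A.; Mannor, S.; Chechik, G.; and Dalal, G. 2023. Planning and learning with adaptive lookahead. *AAAI*. arXiv:2201.12403.
- Sankowski, P. 2004. Dynamic transitive closure via dynamic matrix inverse. *FOCS*.
- Scherrer, B. 2016. Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.* 41.
- Tardos, É. 1986. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research* 34.
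- van den Brand, J. 2021. Unifying matrix data structures: Simplifying and speeding up iterative algorithms. *SOSA*.
- Ye, Y. 2011. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.* 36.

## A Proofs

### A.1 Proofs for Sections 2 and 3

**Lemma 2.2.** For (a), subtract $V^\pi(s)=T^\pi[V^\pi](s)$ from $V^\star(s)=\Delta(s,\pi(s))+T^\pi[V^\star](s)$.

For (b), monotonicity of $T$ and $V^\pi\le T[V^\pi]\le V^\star$ show that $T^j[V^\pi]$ is nondecreasing, that it stays below $V^\star$, and that $\rho\le\|e^\pi\|_\infty$. Contraction gives $\|e^\pi\|_\infty\le\gamma\|e^\pi\|_\infty+\rho$ and $\|Q^\star-Q_j^\pi\|_\infty\le\gamma^j\|e^\pi\|_\infty$.

For (c), note that
$$(r-NW)(s,a)+\gamma P_{s,a}(V^\star-W)=V^\star(s)-W(s)-\Delta(s,a).$$
Every state has a zero-gap action in $E$. So $V^\star-W$ solves the Bellman equation of the new MDP, and its gaps are $\Delta$. ∎

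**Example 3.1.** Here $V^\star=0$. Suppose $\pi$ plays $u$ on $s_1,\dots,s_t$ and $d$ on the later states. Then $V^\pi(s_i)$ is $0$ for $i\le t$ and $-g_i$ for $i>t$. Since $T^j[V^\pi]\le0$, induction on $j$ gives $T^j[V^\pi](s_i)\le-(\gamma/2)^jg_i$ for $i>t$.

Let $1\le j\le h$. We always have $Q^\pi_j(s_i,d)=-g_i$, whereas:

- for $i\le t$, $Q_j^\pi(s_i,u)=0$;
- for $i=t+1$, $Q_j^\pi(s_i,u)\ge Q_1^\pi(s_i,u)=-\gamma g_i/2>-g_i$;
- for $i>t+1$, $Q_j^\pi(s_i,u)\le-(\gamma/2)^jg_{i-1}<-g_i$.

Hence only $s_{t+1}$ switches. ∎

**Proposition 3.2.** Let $x$ be the root and $\pi'$ the new policy. Let $d(s)$ be the depth of the shallowest node of $s$, or $h$ if there is none. Put $W(s)=T^{h-d(s)}[V^\pi](s)$, so that $W\ge V^\pi$.

If $d(s)<h$, every successor $s'$ of $s$ has $d(s')\le d(s)+1$. Lemma 2.2(b) then gives $T^{\pi'}[W](s)\ge Q^\pi_{h-d(s)}(s,\pi'(s))=W(s)$. If $d(s)=h$, then $T^{\pi'}[W](s)\ge T^\pi[V^\pi](s)=W(s)$. Iterating $T^{\pi'}$ yields $V^{\pi'}\ge W$. So errors never increase, and $e^{\pi'}(x)\le\gamma^h\|e^\pi\|_\infty=\gamma^he^\pi(x)$.

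Charge the iteration to the pair $(x,a)$, where $a=\pi(x)$. Since $x$ maximizes $e^\pi$, Lemma 2.2(a) gives
$$\Delta(x,a)\le e^\pi(x)\le H\Delta(x,a).$$
In particular, the pair has positive gap. After $i$ charges to it, the error at $x$ is at most $\gamma^{ih}H\Delta(x,a)$. A further charge therefore requires $\gamma^{ih}H\ge1$, that is, $i\le L/h$. At most $S(A-1)$ pairs have positive gap. ∎

### A.2 Proof of Theorem 4.1

**The depth.** Let $h\ge4H\ln(2H)$ and $z=h/H$. Using $z<e^{z/2}$,
$$2hH\gamma^h\le2H^2ze^{-z}<2H^2e^{-z/2}<1.$$
Hence $h^\star\le\lceil4H\ln(2H)\rceil$. This is $O(1+L)$, because $L\ge\frac12H\ln H$ when $\gamma\ge\frac12$.

**A certificate exists.** Let $\rho>0$ and $h=h^\star$. Define
$$G_i=T^i[V^\pi]-V^\pi,\qquad \ell_i(s)=\max_bQ^\pi_i(s,b)-Q_i^\pi(s,\pi(s)).$$
Then $G_0=0$ and $G_i(s)=\ell_i(s)+\gamma P_{s,\pi(s)}G_{i-1}$. Unrolling this along a trajectory $x_0=x,x_1,\dots$ of $\pi$ gives
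$$\rho=G_1(x)\le G_h(x)=\sum_{j=0}^{h-1}\gamma^j\,\mathbb E[\ell_{h-j}(x_j)].$$
Each $(x_j,j)$ is a node. If no node satisfied (2), each summand would be at most $2\gamma^hH\rho$. The sum would then be at most $2h\gamma^hH\rho<\rho$, a contradiction.

**Survivors are strictly better.** By Lemma 2.2(b), $Q^\star-\delta\le Q_i^\pi\le Q^\star$. A zero-gap action $a$ therefore satisfies $Q_i^\pi(s,a)\ge V^\star(s)-\delta\ge\max_bQ_i^\pi(s,b)-\delta$, and it survives step 3. Any survivor $a$ satisfies
$$Q^\star(s,a)\ge\max_bQ_i^\pi(s,b)-\delta>Q_i^\pi(s,\pi(s))+\delta\ge Q^\star(s,\pi(s)).$$
We have shown the following property.

> (P) The new set $\mathcal C(s)$ is contained in the old one, contains all zero-gap actions, and contains only actions with smaller gap than the old $\pi(s)$.

**Counting iterations.** By (P), each switch strictly lowers the gap at its state. So a state switches at most $A-1$ times. The algorithm stops only when $\rho=0$, and then $\pi$ is optimal.

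Let $\phi(s)$ count the candidates at $s$ with smaller gap than $\pi(s)$. Let $\mathsf H_m=\sum_{i=1}^m1/i$, with $\mathsf H_0=0$. At a switch, (P) says that the new candidate set has some size $v$ with $1\le v\le\phi(s)$. If the $i$-th candidate in order of increasing gap is chosen, the new count $\phi'(s)$ is at most $i-1$. Therefore
$$\mathbb E[\mathsf H_{\phi'(s)}]\le\frac1v\sum_{i=0}^{v-1}\mathsf H_i=\mathsf H_v-1\le\mathsf H_{\phi(s)}-1.$$
So the nonnegative potential $\sum_s\mathsf H_{\phi(s)}$ falls by at least one per iteration in conditional expectation. It starts at no more than $S\,\mathsf H_{A-1}\le S(1+\ln A)$, which bounds the expected number of iterations.

**Cost of an iteration.** Step 1 performs $S$ one-step lookaheads. Steps 2 and 3 use one search of depth $h^\star$. ∎

### A.3 Accuracy of sampled lookahead

**Lemma A.1.** *Suppose $y\in\mathbb R^E$ satisfies $|\max_ay(s,a)|\le R$ for all $s$, and $\|\hat y-y\|_\infty\le\tau/(8H)$. With probability at least $1-p$, every output of $\mathrm{Look}(E,\hat y,R,\tau)$ is within $\tau$ of the corresponding gap in the MDP on $E$ with rewards $y$.*

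*On any input, a call costs $\tilde O(nH^5(R/\tau)^2)$ operations, also hiding logarithms of $R/\tau$, after one preprocessing step of cost $O(S^2A)$.*

*Proof.* Let $V$ and $Q$ be the optimal values for rewards $y$, and put $\eta=\tau/(8H)$. The Bellman equation gives $\|V\|_\infty\le HR$. Likewise $\|U_j\|_\infty\le R+\eta+\gamma\|U_{j-1}\|_\infty$, so $\|U_j\|_\infty\le2HR$.

Given $U_{j-1}$, Hoeffding's inequality shows that a sample average differs from $P_{s,a}U_{j-1}$ by more than $\eta$ with probability at most
$$2\exp\big(-w\eta^2/(8H^2R^2)\big)\le p/(nh).$$
If none of these at most $nh$ events occurs, then for every $j$,
$$\|U_j-V\|_\infty\le\|\hat Q_j-Q\|_\infty\le2\eta+\gamma\|U_{j-1}-V\|_\infty.$$
At $j=h$ both errors are at most $2H\eta+\gamma^hHR\le\tau/2$. So the gaps are accurate to $\tau$.

With precomputed prefix sums of each $P_{s,a}$, each of the at most $nhw$ samples takes one binary search. ∎

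### A.4 Proof of Corollary 4.2

**The sampled version.** Maintain $y=r-NV^\pi$, whose largest entry is $\rho$. Since $y(s,\pi(s))=0$, we have $0\le\max_ay(s,a)\le\rho$ for every $s$.

Replace steps 2 and 3 as follows. Set $\tau=\rho/(5H)$ and call $\mathrm{Look}(\mathcal S\times\mathcal A,y,\rho,\tau)$. Pick a state $s$ with $\hat\Delta(s,\pi(s))>3\tau$, and keep its candidates with $\hat\Delta(s,a)\le\tau$. Restart from scratch if there is no such state, if no candidate remains, or if the run exceeds $4S(1+\ln A)$ switches. The test $\rho=0$ is exact, so any output is optimal.

By Lemmas 2.2(c) and A.1, each call is accurate to $\tau$ with probability at least $1-p$. By Lemma 2.2(a,b), some state has $\Delta(s,\pi(s))\ge\|e^\pi\|_\infty/H\ge5\tau$. An accurate call therefore finds a state. It keeps all zero-gap actions there, and every kept action has $\Delta(s,a)\le2\tau<\Delta(s,\pi(s))$.

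Thus (P) holds, and the counting in A.2 applies, until the first inaccurate call. That call can only be among the first $n$, so it occurs with probability at most $np=1/16$. By Markov's inequality, the switch limit is exceeded before it with probability at most $1/4$. Hence the expected number of runs is $O(1)$. The lookahead in one run costs $\tilde O(S\cdot nH^7)$.

**Maintaining $y$.** Let $N_\pi=I-\gamma P^\pi$ consist of the rows of $N$ chosen by $\pi$, and let $M=NN_\pi^{-1}$. Computing $M$ and $y$ initially costs $O(AS^{2.372})$.

Suppose state $s$ switches to action $a$, giving $\pi'$. Write $q=(s,a)$, let $\mathbf 1_s$ be the unit vector at $s$, and put $v^\top=M_{q,\cdot}-\mathbf 1_s^\top$. Then $N_{\pi'}=(I+\mathbf 1_sv^\top)N_\pi$, so $M_{q,s}=\det N_{\pi'}/\det N_\pi\ne0$. Also $N_{\pi'}(V^{\pi'}-V^\pi)=y(q)\mathbf 1_s$. The Sherman–Morrison formula now gives
$$M'=M-\frac{M_{\cdot,s}\,v^\top}{M_{q,s}},\qquad y'=y-\frac{y(q)}{M_{q,s}}\,M_{\cdot,s}.$$
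An update therefore needs only one row and one column of $M$.

Store $M$ as an explicit matrix minus at most $b=\lceil S^{0.53}\rceil$ pending rank-one terms. A row and a column then cost $O(nb)=O(AS^{1.53})$. Every $b$ switches, absorb the pending terms using $A$ products of an $S\times b$ matrix with a $b\times S$ matrix.

Le Gall and Urrutia (2018) show that such a product with inner dimension $\lceil S^{0.5286}\rceil$ costs $O(S^{2.0572})$. Splitting the inner dimension into $O(S^{0.0014})$ blocks, each of our products costs $O(S^{2.06})$. This is again $O(AS^{1.53})$ per switch, and a run has $\tilde O(S)$ switches. ∎

### A.5 Proof of Theorem 4.4

For the current set $E$, write $y=\Pi_Er$ and $\sigma=\|y\|_2$. Let $N_E$ consist of the rows of $N$ indexed by $E$.

**Lemma A.2** (Large gaps). *Let $E$ be safe. The MDP on $E$ with rewards $y$ has gaps $\Delta$. If $\sigma=0$, all gaps in $E$ are zero. Otherwise, for some power of two $k^\star\le n$, at least $k^\star$ pairs in $E$ have gap at least $\sigma/\sqrt{k^\star\lambda}$.*

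*Proof.* Within $\mathbb R^E$, the orthogonal complement of $\mathcal F_E$ is the range of $N_E$. So $y=r-NW$ on $E$ for some $W$, and Lemma 2.2(c) gives the first claim. The second follows because an MDP with zero rewards has zero gaps.

Since $\Pi_EN=0$ and $r=NV^\star-\Delta$, we have $y=-\Pi_E\Delta$. Sort the gaps in $E$ as $\Delta_{(1)}\ge\Delta_{(2)}\ge\cdots$. Then
$$\sigma^2\le\sum_i\Delta_{(i)}^2\le\sum_{k\in\{1,2,4,\dots\},\ k\le|E|}k\,\Delta_{(k)}^2.$$
The last sum has at most $\lambda$ terms, so one of them is at least $\sigma^2/\lambda$. ∎

**Lemma A.3** (Sketch). *Let $\alpha\le1/2$. With probability at least $1-p$, $\mathrm{Sketch}(E,\alpha)$ satisfies $\|\hat y-y\|_\infty\le\alpha\sigma$ and $\sigma\le R\le2\sigma$.*

*Proof.* For a draw $f$, the variable $z=\langle f,r\rangle$ is a centered Gaussian of variance $\sigma^2$, and $\mathbb E[zf]=\Pi_Er=y$. If $\sigma=0$, all estimates are zero. Otherwise, the Gaussian fourth-moment formula gives
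$$\operatorname{Var}(zf_q)=\sigma^2(\Pi_E)_{qq}+y_q^2\le2\sigma^2,\qquad\operatorname{Var}(z^2)=2\sigma^4.$$
By Chebyshev's inequality, a group average misses $y_q$ by more than $\alpha\sigma$ with probability at most $1/4$. The same bound holds for missing $\sigma^2$ by more than $\alpha\sigma^2$. By Hoeffding's inequality, each median misses with probability at most $e^{-g/8}\le p/(n+1)$. If none of the $n+1$ medians misses, the first bound holds and $R^2=2\hat v\in[\sigma^2,3\sigma^2]$. ∎

**Lemma A.4** (Sampler). *Consider $t$ adaptively chosen requests, each of which either deletes one pair from $E$ or asks for a draw. Assume every state always keeps an action. The requests can be served in $\tilde O((1+t/S)AS^\omega)$ operations, so that each draw, conditioned on all earlier requests and answers, has law $\mathcal N(0,\Pi_E)$ for the current $E$.*

*Proof.* Call a matrix a *batch for $E$* if its columns are independent with law $\mathcal N(0,\Pi_E)$.

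*Rotating a batch.* Let $X$ be a batch for $E$ with $b$ columns. Fix $J\subseteq E$ with $|J|\le j<b$, and let $X_J$ denote the rows of $X$ indexed by $J$. As a function of $X_J$ alone, choose a $b\times(b-j)$ matrix $Z$ with orthonormal columns and $X_JZ=0$. We claim that $XZ$ is a batch for $E\setminus J$.

Write $X=X'+X''$ with $X'=\Pi_{E\setminus J}X$. Since $\mathcal F_{E\setminus J}\subseteq\mathcal F_E$, the matrix $X'$ is a batch for $E\setminus J$ and is independent of $X''$. Moreover $X'_J=0$, so $X_J=X''_J$. Hence $Z$ is independent of $X'$.

The columns of $XZ$ lie in $\mathcal F_E$ and vanish on $J$, so they lie in $\mathcal F_{E\setminus J}$. Therefore
$$XZ=\Pi_{E\setminus J}XZ=X'Z.$$
Conditioned on $Z$, this is a batch for $E\setminus J$ by rotation invariance of the Gaussian law. The claim follows.

To compute $Z$, first find a basis of the kernel of $X_J$. This takes $O(b^\omega)$ operations, whatever the rank (Ibarra, Moran, and Hui 1982). Let $K$ consist of $b-j$ basis vectors. Compute the Cholesky factorization $K^\top K=C^\top C$ and set $Z=KC^{-1}$. Block recursion does both in $O(b^\omega)$ operations. Including the product $XZ$, a rotation costs $O(\lceil n/b\rceil b^\omega)$.

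*Scheduling the rotations.* Let $b_\ell=(\ell+2)2^{\ell-1}$, so that $b_0=1$ and $b_\ell=2b_{\ell-1}+2^{\ell-1}$. The procedure $\mathrm{Serve}(\ell,X)$ receives a batch of $b_\ell$ columns for the current set and handles the next $2^\ell$ requests.

For $\ell=0$, it answers a draw request with its single column. On a deletion request it updates $E$ and discards the column. For $\ell\geq1$, it proceeds as follows.

1. Split $X$ into $X_1$, with $b_{\ell-1}$ columns, and $X_2$, with $b_{\ell-1}+2^{\ell-1}$ columns.
2. Run $\mathrm{Serve}(\ell-1,X_1)$. Let $J$ be the set of pairs deleted during this call, so that $|J|\le2^{\ell-1}$.
3. Rotate $X_2$ with $j=2^{\ell-1}$, and run $\mathrm{Serve}(\ell-1,X_2Z)$.

*Adaptivity.* Fix the caller's own random choices, so that each request is a function of the earlier answers. We show by induction on $\ell$ that if $X$ is a batch conditionally on the requests and answers preceding the call, then every answer has the required conditional law.

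This is immediate for $\ell=0$. For $\ell\ge1$, condition on that history. The induction hypothesis covers the first subcall. Its requests and answers, including $J$, are functions of $X_1$, which is independent of $X_2$. After conditioning on them too, $J$ is fixed and $X_2$ is still a batch for the old set. By the claim, $X_2Z$ is a batch for the new set. The induction hypothesis now covers the second subcall.

*Cost.* Let $\ell_0=\lceil\log_2S\rceil$. For every block of $2^{\ell_0}$ requests, sample a fresh $|E|\times b_{\ell_0}$ standard Gaussian matrix $G$. Call $\mathrm{Serve}(\ell_0,X)$ with
$$X=G-N_E(N_E^\top N_E)^{-1}N_E^\top G,$$
extended by zero outside $E$. The inverse exists because $N_E$ contains the invertible matrix $I-\gamma P^\pi$ for some policy $\pi$. Since $b_{\ell_0}=\tilde O(S)$, computing $X$ from right to left costs $\tilde O(AS^\omega)$.

Level $\ell$ of the recursion performs $2^{\ell_0-\ell}$ rotations, each of cost $\tilde O(n2^{\ell(\omega-1)})$. Summing over the levels gives $\tilde O(nS^{\omega-1})=\tilde O(AS^\omega)$ per block. ∎

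We now analyze one run of Algorithm 2, from step 1 to step 3. Every state has an action with $\hat\Delta=0$, so $E$ always keeps an action at every state, and Lemma A.4 applies.

**Counting iterations.** Consider the iterations from $k=1$ up to the next deletion. Their values of $k$ sum to less than twice the last value, and hence to less than $2|D|$. At most $n$ pairs are deleted in total. The values of $k$ after the last deletion sum to less than $2n$. So on every run,
$$\sum_{\text{iterations}}k<4n.\tag{3}$$
In particular, there are fewer than $4n$ iterations.

**Correctness.** Suppose $E$ is safe at the start of an iteration, and the event of Lemma A.3 holds. If $R=0$, then $\sigma=0$, and every policy in $E$ is optimal by Lemma A.2. Otherwise $\sigma>0$, $\|y\|_\infty\le\sigma\le R$, and
$$\|\hat y-y\|_\infty\le\frac{R}{40H\sqrt{k\lambda}}=\frac{\tau}{8H}.$$
By Lemmas A.1 and A.2, we then have $|\hat\Delta-\Delta|\le\tau$ on $E$, except with probability $p$. In that case every pair in $D$ has positive gap, so $E$ stays safe. Also $D$ contains every pair of $E$ with gap above $2\tau$, and
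$$2\tau\le\frac{4\sigma}{5\sqrt{k\lambda}}<\frac{\sigma}{\sqrt{k\lambda}}.$$
The set $E$ does not change while $k$ doubles. So a deletion occurs at the latest when $k$ reaches the value $k^\star\le n$ of Lemma A.2.

Consequently, if no sketch or lookahead fails, the loop ends with $R=0$ and step 3 accepts. By (3), the probability that there is a first failure is at most $4n\cdot2p=1/2$. Step 3 never accepts a suboptimal policy. Thus SLE is always correct and makes at most two runs in expectation, each with one evaluation.

**Total cost.** An iteration requests $\tilde O(kH^2)$ draws. By (3), a run makes $\tilde O(nH^2)$ requests, deletions included. By Lemma A.4, these cost $\tilde O(S^\omega A^2H^2)$. Forming the sketches takes a further $\tilde O(n)$ operations per draw, which is within this bound.

Since $(R/\tau)^2=25k\lambda$, an iteration spends $\tilde O(nH^5k)$ operations on lookahead. By (3), this totals $\tilde O(S^2A^2H^5)$. Preprocessing and step 3 cost $O(S^\omega+S^2A)$. Adding these terms proves the theorem. ∎
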